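# A SHORT PROOF OF THE SPARSE MINIMAX FRONTIER FOR LEARNED SCALAR ANDERSON–RUBIN SCORES

Claude

*Autonomous unpublished manuscript*

Çetin (2026) shows that learning a scalar Anderson–Rubin score from a noisy sparse drift has minimax normalized regret of order $\min\{1,\sigma^2s\log(ep/s)/r^2\}$. This paper gives an elementary proof of about one page, for the same range $2\le s\le p/4$ and the same hard-thresholding rule. The lower bound removes one point from a random support and applies the Cauchy–Schwarz inequality. It needs no packing, entropy inequality, reduction to testing, or posterior calculation. The upper bound follows from the triangle inequality and Jensen's inequality. The argument supplies the explicit constants $1/48$ and $32$. It also shows that, under weak-identification scaling, worst-case power converges to the nominal size.

KEYWORDS: weak identification, score learning, minimax regret, sparse normal means, change of measure, Anderson–Rubin.

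JEL CLASSIFICATION. C12, C13, C26.

## 1. INTRODUCTION

A scalar Anderson–Rubin (AR) test remains valid under weak identification when its score is chosen on an independent training sample. Its local power is then determined by the strength of the weak drift and by the angle between that drift and the chosen score. Çetin (2026) determines how small this angle can be made, in the worst case, when the drift is sparse.

The setting is the Gaussian experiment $Y=g+\sigma\xi$, $\xi\sim N(0,I_p)$, where $g$ has length $r$ and at most $s$ nonzero coordinates. The loss $L$ is the squared sine of the angle between the score $\delta(Y)$ and $g$. The main result of Çetin (2026, Theorem 4.1) is

$$
\inf_\delta\sup_g \mathbb E_g L\{\delta(Y),g\}\asymp\min\{1,\eta\},\qquad \eta=\frac{\sigma^2s\log(ep/s)}{r^2}. \tag{1.1}
$$

Most of the original proof concerns the lower bound. It constructs a constant-weight code, turns the code into a packing of directions, bounds Kullback–Leibler divergences, and applies Fano's inequality. A projective triangle inequality converts scores into tests. Packings too small for Fano's inequality are referred to a separate two-point argument.

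This paper replaces those steps by one calculation. Place $m=s-1$ spikes of height $\sigma a$ at random, and put the remaining length of $g$ in a fixed coordinate. A score with small regret must, after that coordinate is dropped and the rest normalized, assign weight of order $m^{-1/2}$ to a typical spike. Given the other spikes, a typical spike is uniform over $p-m$ positions. Inserting it at any one of them has a likelihood ratio with second moment $e^{a^2}$. The squared weights sum to one, so Cauchy–Schwarz bounds the expected weight on the spike by $\{e^{a^2}/(p-m)\}^{1/2}$. This falls short of $m^{-1/2}$ until $a^2$ is of order $\log(p/s)$.

Three lines of earlier work are relevant. The first derives sparse lower bounds from Fano's inequality. Vu and Lei (2012) and Birnbaum, Johnstone, Nadler, and Paul (2013) do so for directions in sparse principal component analysis. The device of a fixed coordinate plus a sparse perturbation comes from that literature and is also used by Çetin (2026). For Euclidean loss, Duchi and Wainwright (2013) dispense with the packing. They still need a distance-based Fano inequality, a mutual-information bound, and a count of Hamming neighborhoods.

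The second bounds Bayes risk one coordinate or one block at a time, in the tradition of Assouad (1983) and Donoho, Johnstone, Hoch, and Stern (1992). It is the closest to the present argument. Priors with independent coordinates appear in Arias-Castro, Candès, and Davenport (2013), Butucea, Ndaoud, Stepanova, and Tsybakov (2018), Ndaoud (2018), and Acharya, Canonne, Sun, and Tyagi (2023). Such priors require a correction for the mass they place outside the sparse class. Block priors avoid the correction and require instead the Bayes risk of a single-spike problem (Su and Candès, 2016, Johnstone, 2019). Butucea, Mammen, Ndaoud, and Tsybakov (2023) study both block and uniform-support priors for variable selection, and Castro (2014) compares supports that differ in one point. These arguments concern losses that add across coordinates, so a further reduction is needed to reach angular loss on a sphere.

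The third supplies the two inequalities used here. Changing measure and then applying Cauchy–Schwarz is the device behind the Chapman and Robbins (1951) bound. Derumigny and Schmidt-Hieber (2020) use a many-measure version for sparse means. The Jensen bound on the largest squared Gaussian coordinates is also known; see Bellec, Lecué, and Tsybakov (2018). No novelty is claimed for the upper bound. The contribution is the lower-bound argument, in which the unit norm of the score lets a single use of Cauchy–Schwarz control all positions of the removed spike at once.

Section 2 sets up the experiment. Section 3 states the frontier and its consequences for power. Section 4 concludes. Appendix A gives complete proofs, none of which relies on a cited result.

## 2. THE GAUSSIAN WEAK-DRIFT EXPERIMENT

### 2.1. *Score rules and regret*

All bounds are nonasymptotic, so the sample-size index is omitted. Fix $r,\sigma>0$ and integers $2\le s\le p/4$. The training signal and the drift class are

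$$
Y=g+\sigma\xi,\quad \xi\sim N(0,I_p),\qquad \mathcal G=\{g\in\mathbb R^p:\|g\|_0\le s,\ \|g\|=r\},
$$

where $\|\cdot\|$ is the Euclidean norm. A score rule is any measurable map $\delta:\mathbb R^p\to\mathbb R^p$. The hard-thresholding rule $H_s$ keeps the $s$ coordinates of largest absolute value, with ties broken by index, and sets the others to zero.

DEFINITION 2.1—Normalized regret and power regret: *The normalized regret of a score $w$ at drift $g$ is*

$$
L(w,g)=1-\frac{(w'g)^2}{\|w\|^2\|g\|^2}\quad(w\ne0),\qquad L(0,g)=1.
$$

*For $\alpha\in(0,1)$, let $h_\alpha(q)$ be the probability that a noncentral $\chi_1^2(q)$ variable exceeds the $1-\alpha$ quantile of $\chi_1^2$. For an inference fraction $\rho_{\inf}\in(0,1]$, the oracle noncentrality is $q^\star=\rho_{\inf}r^2$. The local power and power regret of a rule $\delta$ are*

$$
\pi_\alpha(\delta,g)=\mathbb E_g h_\alpha\big(q^\star[1-L\{\delta(Y),g\}]\big),\qquad \mathcal R_\alpha(\delta,g)=h_\alpha(q^\star)-\pi_\alpha(\delta,g).
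$$

### 2.2. *Distance form and normalization*

By Pythagoras' theorem, regret is a squared distance to the span of the score:

$$
\|g\|^2L(w,g)=\min_{t\in\mathbb R}\|g-tw\|^2. \tag{2.1}
$$

The identity also holds at $w=0$.

Dividing $Y$, $g$, and $r$ by $\sigma$ leaves $L$ and $\eta$ unchanged and commutes with $H_s$. Bounds on normalized regret therefore need only be proved for $\sigma=1$.

## 3. THE SPARSE MINIMAX FRONTIER

The following is Theorem 4.1 of Çetin (2026), with numerical constants.

THEOREM 3.1—Sparse frontier with explicit constants: *For all $2\le s\le p/4$ and $r,\sigma>0$, with $\eta$ as in (1.1),*

$$
\frac1{48}\min\{1,\eta\}\le\inf_\delta\sup_{g\in\mathcal G}\mathbb E_gL\{\delta(Y),g\}\le\sup_{g\in\mathcal G}\mathbb E_gL\{H_s(Y),g\}\le32\min\{1,\eta\}.
$$

*The infimum ranges over all score rules. See Appendix A.1 for the proof.*

REMARK 3.2—One argument for the whole range: *Fano's inequality contains an additive constant that must be dominated by the entropy of the packing. That is why small problems need separate treatment in the original proof. The bound in Lemma A.1 has no such term. It covers $(s,p)=(2,8)$ and large dimensions alike, whether $\eta$ is small or large.*

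The first consequence is Corollary 4.4 of Çetin (2026), obtained by the same transfer as there.

COROLLARY 3.3—Frontier for power regret: *Let $q^\star\in[\underline q,\overline q]\subset(0,\infty)$. Then*

$$
\inf_\delta\sup_{g\in\mathcal G}\mathcal R_\alpha(\delta,g)\asymp\min\{1,\eta\},
$$

*with constants depending only on $\alpha,\underline q,\overline q$. See Appendix A.2 for the proof.*

The second consequence comes from running the lower-bound argument with a single spike.

COROLLARY 3.4—Worst-case power converges to size: *Let $q^\star\le\overline q$. There is a constant $K$, depending only on $\alpha$ and $\overline q$, such that every score rule satisfies*

$$
\alpha\le\inf_{g\in\mathcal G}\pi_\alpha(\delta,g)\le\alpha+K\sqrt{\frac{e^{r^2/\sigma^2}}{p-1}}.
$$

*In particular, worst-case power tends to $\alpha$ when $r/\sigma$ is bounded and $p\to\infty$. See Appendix A.2 for the proof.*

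REMARK 3.5—Relation to the econometric results: *The hypotheses of Corollary 4.7 in Çetin (2026) make $r/\sigma$ bounded. They also force $p\to\infty$, because $s\log(ep/s)\le p$. That corollary concludes that minimax power regret stays away from zero. Corollary 3.4 shows that the entire oracle gain $h_\alpha(q^\star)-\alpha$ is lost in the limit. The reduction from partially linear IV models to the Gaussian experiment is a separate part of that paper and is not revisited here.*

## 4. CONCLUSION

The sparse frontier for learned scalar AR scores rests on two one-dimensional Gaussian integrals. For $Z\sim N(0,1)$, the identity $\mathbb Ee^{2aZ-a^2}=e^{a^2}$ limits the weight that any score can place on a hidden spike. The identity $\mathbb Ee^{Z^2/4}=\sqrt2$ limits the noise that hard thresholding can select. In both bounds the ratio $p/s$ arises from comparing about $s$ coordinates with all $p$, so the number of possible supports never has to be estimated.

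## REFERENCES

Acharya, J., C. L. Canonne, Z. Sun, and H. Tyagi (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *Advances in Neural Information Processing Systems* 36.

Arias-Castro, E., E. J. Candès, and M. A. Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59, 472–481.

Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I* 296, 1021–1024.

Bellec, P. C., G. Lecué, and A. B. Tsybakov (2018). Slope meets Lasso: Improved oracle bounds and optimality. *Annals of Statistics* 46, 3603–3642.

Birnbaum, A., I. M. Johnstone, B. Nadler, and D. Paul (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *Annals of Statistics* 41, 1055–1084.

Butucea, C., E. Mammen, M. Ndaoud, and A. B. Tsybakov (2023). Variable selection, monotone likelihood ratio and group sparsity. *Annals of Statistics* 51, 312–333.

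Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20, 2217–2246.

Çetin, T. (2026). Feasible power frontiers for learned scalar Anderson–Rubin scores under high-dimensional weak identification. Manuscript, with Online Appendix.

Chapman, D. G. and H. Robbins (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22, 581–586.

Derumigny, A. and J. Schmidt-Hieber (2020). On lower bounds for the bias-variance trade-off. arXiv:2006.00278.

Donoho, D. L., I. M. Johnstone, J. C. Hoch, and A. S. Stern (1992). Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B* 54, 41–81.

Duchi, J. C. and M. J. Wainwright (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

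Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

Ndaoud, M. (2018). Interplay of minimax estimation and minimax support recovery under sparsity. arXiv:1810.05478.

Su, W. and E. Candès (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics* 44, 1038–1068.

Vu, V. Q. and J. Lei (2012). Minimax rates of estimation for sparse PCA in high dimensions. *Proceedings of AISTATS 2012*. arXiv:1202.0786.

## APPENDIX A: PROOFS

### A.1. *Proof of Theorem 3.1*

Take $\sigma=1$, as permitted by Section 2.2.

LEMMA A.1—Lower bound by removing one spike: *Let $m$ be an integer with $1\le m<s$, and let $a>0$ satisfy $ma^2\le r^2$. Then every score rule satisfies*

$$
\sup_{g\in\mathcal G}\mathbb E_gL\{\delta(Y),g\}\ge\frac{ma^2}{r^2}\left(1-\sqrt{\frac{m\,e^{a^2}}{p-m}}\right).
$$

PROOF: For any $S\subset\{1,\dots,p-1\}$, with indicator vector $1_S\in\mathbb R^{p-1}$, put

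$$
g_S=\big(a1_S,\ \sqrt{r^2-ma^2}\big)\in\mathbb R^p,
$$

and write $\mathbb E_S$ for expectation under $Y\sim N(g_S,I_p)$. If $|S|=m$, then $g_S\in\mathcal G$.

Let $v=v(Y)\in\mathbb R^{p-1}$ consist of the first $p-1$ coordinates of $\delta(Y)$, rescaled to unit length. If they all vanish, let $v$ be a fixed unit vector. For $|S|=m$, dropping the last coordinate in (2.1) gives

$$
r^2L\{\delta(Y),g_S\}\ge\min_t\|a1_S-tv\|^2=ma^2\Big(1-\frac{(v'1_S)^2}{m}\Big)\ge ma^2\Big(1-\frac1{\sqrt m}\sum_{j\in S}|v_j|\Big). \tag{A.1}
$$

The last step is $x^2\le x$ for $x=|v'1_S|/\sqrt m\in[0,1]$.

Now fix $T\subset\{1,\dots,p-1\}$ with $|T|=m-1$, and let $j$ range over the $p-m$ indices in $\{1,\dots,p-1\}\setminus T$. The likelihood ratio of $N(g_{T\cup\{j\}},I_p)$ to $N(g_T,I_p)$ is $W_j=e^{aY_j-a^2/2}$. Under the latter law $Y_j$ is standard normal, so $\mathbb E_TW_j^2=e^{a^2}$. By Cauchy–Schwarz and $\|v\|=1$,

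$$
\sum_j\mathbb E_{T\cup\{j\}}|v_j|=\mathbb E_T\sum_j|v_j|W_j\le\Big(\mathbb E_T\sum_jv_j^2\Big)^{1/2}\Big(\mathbb E_T\sum_jW_j^2\Big)^{1/2}\le\sqrt{(p-m)e^{a^2}}. \tag{A.2}
$$

Finally, draw $S$ uniformly among the $m$-element subsets of $\{1,\dots,p-1\}$, then $J$ uniformly from $S$, and then $Y\sim N(g_S,I_p)$. Given $S\setminus\{J\}=T$, the index $J$ is uniform over the $p-m$ indices in (A.2). Hence

$$
\mathbb E\,\frac1{\sqrt m}\sum_{j\in S}|v_j|=\sqrt m\;\mathbb E|v_J|\le\sqrt{\frac{m\,e^{a^2}}{p-m}}.
$$

Take expectations in (A.1), and bound the average risk over $S$ by the supremum over $\mathcal G$. *Q.E.D.*

LEMMA A.2—Upper bound by Jensen's inequality: *Every $g\in\mathcal G$ satisfies*

$$
\mathbb E_gL\{H_s(Y),g\}\le\frac{32\,s\log(p/s)}{r^2}.
$$

PROOF: Write $\widehat g=H_s(Y)$. Let $A$ be the union of the supports of $g$ and $\widehat g$, padded with the smallest unused indices so that $|A|=2s$. A subscript $A$ denotes restriction to these coordinates.

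Since $\widehat g$ is a nearest $s$-sparse vector to $Y$, we have $\|Y-\widehat g\|\le\|Y-g\|$. Both $\widehat g$ and $g$ vanish outside $A$, so $\|(Y-\widehat g)_A\|\le\|(Y-g)_A\|=\|\xi_A\|$. By (2.1) and the triangle inequality,

$$
r^2L(\widehat g,g)\le\|\widehat g-g\|^2\le4\|\xi_A\|^2. \tag{A.3}
$$

Jensen's inequality, applied jointly to the expectation and the average over $A$, gives

$$
\exp\Big(\frac{\mathbb E\|\xi_A\|^2}{8s}\Big)\le\mathbb E\,\frac1{2s}\sum_{j\in A}e^{\xi_j^2/4}\le\frac1{2s}\sum_{j=1}^p\mathbb Ee^{\xi_j^2/4}=\frac{\sqrt2\,p}{2s}\le\frac ps.
$$

Thus $\mathbb E\|\xi_A\|^2\le8s\log(p/s)$, and (A.3) gives the claim. *Q.E.D.*

PROOF OF THEOREM 3.1: The upper bound follows from Lemma A.2 and $L\le1$. For the lower bound, apply Lemma A.1 with

$$
m=s-1,\qquad a^2=\min\Big\{\frac{r^2}{s},\ \frac12\log\frac ps\Big\}.
$$

Because $s\le p/4$,

$$
\frac{m\,e^{a^2}}{p-m}\le\frac{s\sqrt{p/s}}{3p/4}=\frac43\sqrt{\frac sp}\le\frac23<\Big(\frac56\Big)^2.
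$$

Because $m\ge s/2$ and $\log(p/s)\ge\frac12\log(ep/s)$,

$$
\frac{ma^2}{r^2}\ge\frac12\min\Big\{1,\frac\eta4\Big\}\ge\frac18\min\{1,\eta\}.
$$

Every rule therefore has worst-case risk at least $\frac18\cdot\frac16\min\{1,\eta\}$. *Q.E.D.*

### A.2. *Proofs of Corollaries 3.3 and 3.4*

PROOF: Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha/2)>0$. Then $h_\alpha(q)=\Phi(\sqrt q-z)+\Phi(-\sqrt q-z)$. Thus $h_\alpha(0)=\alpha$ and, for $q>0$,

$$
h_\alpha'(q)=\phi(z)\,e^{-q/2}\,\frac{\sinh(z\sqrt q)}{\sqrt q}.
$$

This derivative is continuous and positive, with limit $z\phi(z)>0$ at zero. On $[0,\overline q]$ it therefore lies between constants $0<k_-\le k_+<\infty$ that depend only on $\alpha$ and $\overline q$. By the mean value theorem,

$$
k_-q^\star\,\mathbb E_gL\{\delta(Y),g\}\le\mathcal R_\alpha(\delta,g)\le k_+q^\star\,\mathbb E_gL\{\delta(Y),g\}.
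$$

Together with Theorem 3.1, this proves Corollary 3.3.

The same derivative bounds give

$$
\alpha\le\pi_\alpha(\delta,g)\le\alpha+k_+\overline q\,\big[1-\mathbb E_gL\{\delta(Y),g\}\big].
$$

Apply Lemma A.1 to the rescaled experiment, whose radius is $r/\sigma$, with $m=1$ and $a=r/\sigma$. It yields

$$
\inf_{g\in\mathcal G}\big[1-\mathbb E_gL\{\delta(Y),g\}\big]\le\sqrt{\frac{e^{r^2/\sigma^2}}{p-1}}.
$$

Corollary 3.4 follows with $K=k_+\overline q$. *Q.E.D.*
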